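\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Minimax Rates for the Cyclic-Shift Sparse Kronecker Classifier with Misaligned Images}
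\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study sharpens the consistency theorem of Huang, Chen and Zhang for the cyclic-shift logistic sparse Kronecker product decomposition (SKPD), and extends it to images that are misaligned across subjects. For aligned images, their complexity $R(p+d)\log p$ is reduced to $m=R\{s_a\log(ep/s_a)+s_b\log(ed/s_b)\}$, where $s_a$ and $s_b$ are the sparsities of the two factors. No initial estimate is required. We then translate each image by an unobserved shift with unknown law $\pi$, and put $K=1/\norm{\pi}_2^2$. For stationary Gaussian images, $q$ auxiliary covariates, and coefficients separated from their own translates, we recover the coefficient up to one global shift with squared error of order $K(m+q)/n$. For $q\le m$ this is minimax optimal under white noise, even when $\pi$ is known. Not knowing $\pi$ adds a sample-size requirement of order $K^2$ times a logarithm, which we show to be necessary when the range of possible shifts is wide. The results concern statistical accuracy; the estimators do not run in polynomial time.
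\end{abstract}

\section{Introduction}

A classifier trained on brain MRI is most useful when its coefficients show where the disease signal lies. Two difficulties stand in the way. Voxels far outnumber subjects, and a given anatomical structure does not occupy the same voxels in every scan.

The SKPD of Wu and Feng \citep{wu} handles the first difficulty by writing the coefficient as a short sum of Kronecker products. In each product, a sparse factor selects among $p$ cells and a second factor describes the $d$ voxels of a cell. With the second difficulty in mind, Huang, Chen and Zhang \citep{huang} added a copy of the grid displaced by half a cell, and adopted a logistic link. With $R$ terms per view and $q$ auxiliary covariates, their Theorem~1 gives an error of order
\begin{equation}\label{eq:old}
\sqrt{\frac{R(p+d)\log p+q}{n}}+\sqrt{\frac{\mathcal R(\bC^*,\bg^*)}{n}},
\end{equation}
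where $\mathcal R$ is their penalty. It assumes a restricted isometry property (RIP), an accurate initial estimate, and further conditions deferred to a supplement. They name tighter bounds, minimax optimality and correlated designs as open directions. Related theory includes nuclear-norm rates for matrix logistic regression \citep{fan}, lower bounds for tensor generalized linear models \citep{taki}, and sparsity-dependent rates for Kronecker models on a single grid \citep{zhang}. In all of these results, \eqref{eq:old} included, one coefficient acts on the same voxels of every subject. None of them covers misalignment between subjects.

We improve \eqref{eq:old} in two steps. First, for aligned images we replace $p$ and $d$ by the sparsities of the factors, remove the extra $\log p$ and the penalty term, and give each Kronecker term its own unknown offset. Second, and this is the main contribution, we allow a different unobserved shift for each subject and determine its cost. If the shifts have law $\pi$, then $n$ subjects are worth $n\norm\pi_2^2$ aligned ones, up to constants.

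The misaligned model is a mixture of logistic regressions whose components are translates of one tensor. Higher-order Hermite moments are an established tool for mixtures of classifiers \citep{sedghi,chen}, and we use them here. The model is also a convolutional network with one filter and unknown pooling weights. Sample complexities that are tight up to logarithms are known for such networks with linear activation \citep{du} or non-overlapping patches \citep{cao}, and there are efficient algorithms for some overlapping architectures \citep{goel,dugoel}. The unsupervised counterpart is multi-reference alignment \citep{bandeira}, where the law of the shifts is known to affect the rate \citep{abbe}. To our knowledge, none of these works gives matching bounds on the parameter error for a nonlinear link, overlapping translates and an arbitrary unknown $\pi$.

Section~\ref{sec:method} describes the models and estimators, Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their limits. All proofs are in the supplementary material at the end of the paper.

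\section{Methodology}\label{sec:method}

\subsection{Model Setup and Constrained Likelihood}

Images are arrays indexed by $G=\mathbb Z_{D_1}\times\mathbb Z_{D_2}\times\mathbb Z_{D_3}$, where $D_k=p_kd_k$, $p=p_1p_2p_3$ and $d=d_1d_2d_3$. The cyclic shift by $g\in G$ is $(S^g\bC)(u)=\bC(u-g)$. With $\bA_r\in\R^{p_1\times p_2\times p_3}$, $\bB_r\in\R^{d_1\times d_2\times d_3}$, $1\le s_a\le p$ and $1\le s_b\le d$, define
\begin{align*}
\cC&=\Big\{\sum_{r=1}^R S^{u_r}(\bA_r\otimes\bB_r):\ u_r\in G,\ \norm{\bA_r}_0\le s_a,\ \norm{\bB_r}_0\le s_b\Big\},\\
m&=R\{s_a\log(ep/s_a)+s_b\log(ed/s_b)\}\le R(p+d).
\end{align*}
Written in the coordinates of the original image, the two-view coefficient of \citep{huang} belongs to $\cC$ with $2R$ terms and two prescribed offsets. We impose no orthogonality or conditioning on the terms, so they may nearly cancel.

For $w=(\bC,\bg)$ write $\eta_w(\bX,\bz)=\ip{\bX}{\bC}+\ip{\bz}{\bg}$, and let $\sigma(t)=1/(1+e^{-t})$. The aligned model has independent labels with
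\begin{equation}\label{eq:aligned}
\Pr(y_i=1\mid\bX_i,\bz_i)=\sigma(\eta_{w^*}(\bX_i,\bz_i)),\qquad w^*=(\bC^*,\bg^*)\in\cC\times\R^q .
\end{equation}
Fix $M\ge1$. A \emph{constrained likelihood estimator} is any point of
\[
\Theta_n=\{w\in\cC\times\R^q:\ \max_i|\eta_w(\bX_i,\bz_i)|\le M\}
\]
whose average logistic loss is within $1/n$ of the infimum over $\Theta_n$.

\subsection{Subject-Level Cyclic Shifts}\label{sec:mis}

Now let $(y_i,\bX_i^\circ,\bz_i)$ be i.i.d.\ and satisfy \eqref{eq:aligned}, but suppose that we observe $\bX_i=S^{g_i}\bX_i^\circ$ in place of $\bX_i^\circ$. The shifts $g_i$ are unobserved, i.i.d., and independent of these triples. Their unknown law $\pi$ is supported in a known window $\Omega\subset G$. The case $\Omega=\{0\}$ is the aligned model, and $\Omega=G$ places no restriction on $\pi$.

For stationary images independent of $\bz$, the pair $(\bX_i,\bz_i)$ is independent of $g_i$. The scans therefore cannot be registered from their appearance. We have $\Pr(y=1\mid\bX,\bz)=f_{w^*,\pi}(\bX,\bz)$, where
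\[
f_{w,\alpha}(\bX,\bz)=\sum_g\alpha_g\,\sigma\big(\ip{\bX}{S^g\bC}+\ip{\bz}{\bg}\big).
\]
Put $S^hw=(S^h\bC,\bg)$ and $\pi^h_g=\pi_{g+h}$. Since $f_{S^hw,\pi^h}=f_{w,\pi}$, we measure error up to one global shift. The \emph{effective number of shifts} is
\[
K=K(\pi)=1/\norm\pi_2^2\in[1,|\Omega|].
\]
It is the reciprocal of the probability that two subjects share a shift.

\subsection{A two-stage parameter estimation algorithm}

The estimator for the misaligned model uses the Gaussian design and the parameter set $\Theta$ of Section~\ref{sec:ass}. Distances between parameters are measured by $\norm w^2=\E\,\eta_w(\bX,\bz)^2$, and norms of functions are taken in $L^2(\bX,\bz)$. The constants $k_0,k_1,\kappa,\epsilon,L_0$ are fixed in the proofs. They depend only on $M$ and the integer $j$ of Assumption~\ref{a:signal}.

Let $P$ be the orthogonal projection that keeps, for each value of $\bz$, the Hermite components of degrees $k_0,\dots,k_1$ in the whitened image. At these degrees, distinct translates of the coefficient act almost orthogonally. Put $\Omega_1=\Omega+\Omega-\Omega$ and
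\[
F_w\alpha=Pf_{w,\alpha}\quad(\alpha\in\R^{\Omega_1}),\qquad
Q_w=\text{the orthogonal projection onto }(\operatorname{range}F_w)^\perp .
\]

Both stages call a routine $\textsc{Select}(\cN,\dist,\xi,L,V)$ on a sample of size $n'$. Its inputs are a finite set $\cN$, a pseudometric, statistics $\xi_{ab}$ of one observation, and numbers $L,V\ge1$. For each ordered pair with $\Delta=\dist(a,b)>0$, it forms as many disjoint blocks of $\lceil64L^4V/\Delta^2\rceil$ observations as possible. We say that \emph{$b$ rejects $a$} if more than half of the block means of $\xi_{ab}$ exceed $\Delta^2/(2L)$. The output minimizes $\max\{\dist(a,b):b\text{ rejects }a\}$ over $a\in\cN$, with $\max\emptyset=0$. This is Birg\'e's estimator based on tests \citep{birge}, with median-of-means comparisons as in \citep{lugosi}.

\begin{algorithm}[ht]
\caption{Cyclic-Shift Logistic SKPD with Misaligned Subjects}\label{alg}
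\begin{algorithmic}[1]
\State Split the sample in half. Let $\bar K$ be the largest $K\in[1,|\Omega|]$ satisfying \eqref{eq:n}, and let $N=\lceil\bar K/\epsilon^2\rceil$.
\State \textbf{Stage 1.} Let $\cN_1$ be the product of a maximal $\epsilon$-separated subset of $\Theta$ and the set of probability vectors on $\Omega$ with entries in $N^{-1}\mathbb Z$.
\State Run \textsc{Select} on $\cN_1$ and the first half, with $\dist(a,b)=\norm{P(f_a-f_b)}$, $\xi_{ab}=(y-f_a)\cdot P(f_b-f_a)$ and $L=V=1$. Call the output $(\tilde w,\tilde\pi)$ and set $\tilde K=K(\tilde\pi)$.
\State \textbf{Stage 2.} Let $\Theta_0=\{w\in\Theta:\norm{w-\tilde w}\le\kappa/(4M)\}$. Let $\cN_2$ be a maximal $\epsilon_n$-separated subset of $\Theta_0$, where $\epsilon_n^2=\tilde K(m+q)/n$.
\State Run \textsc{Select} on $\cN_2$ and the second half, with $\dist(a,b)=\norm{a-b}$, $\xi_{ab}=\tilde K\,y\cdot Q_aF_b\tilde\pi$, $L=2L_0^2$ and $V=\tilde K$.
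\State \textbf{Return} its output $\hat w=(\hat\bC,\hat\bg)$.
\end{algorithmic}
\end{algorithm}

Stage 2 applies Neyman's idea of projecting out a nuisance parameter. When $a$ is the true parameter, $\xi_{ab}$ has mean zero under every shift law. As a result, $\pi$ need only be estimated to constant relative accuracy, and its dimension does not enter the final error.

\section{Theoretical Results}\label{sec:theory}

Section~\ref{sec:ass} lists the assumptions and Section~\ref{sec:upper} gives the error bounds. Section~\ref{sec:lower} shows that the rate, the sample-size condition and the two non-degeneracy conditions on the signal are needed.

\subsection{Key Assumptions}\label{sec:ass}

The aligned result allows any fixed design and uses only the first assumption. Let $\cD=(\cC-\cC)\times\R^q$.

\begin{assumption}[Aligned images]\label{a:fixed}
We have $w^*\in\Theta_n$. For some $\delta<1$ and all $w=(\bC,\bg)\in\cD$,
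\[
\frac1n\sum_{i=1}^n\eta_w(\bX_i,\bz_i)^2\ge(1-\delta)\big(\norm\bC_F^2+\norm\bg_2^2\big).
\]
\end{assumption}

The inequality is the lower half of a joint RIP. Some control of the log-odds has to accompany it. For example, let $q=0$, let the first $pd$ images be $\sqrt n$ times the single-voxel indicators, and let the others vanish. This design is an exact isometry, yet it yields only $pd$ informative labels however large $n$ is.

The misaligned result uses the next two assumptions instead.

\begin{assumption}[Stationary design]\label{a:design}
The image $\bX^\circ\sim N(0,\bS)$ is independent of $\bz$, and $\bS$ is positive definite and commutes with all shifts. The covariates have finite second moments and may include an intercept. The law of $(\bX^\circ,\bz)$ is known.
\end{assumption}

Write $\norm\bC_{\bS}^2=\ip{\bC}{\bS\bC}$ and $\rho_\bC(g)=\ip{\bC}{\bS S^g\bC}/\norm\bC_{\bS}^2$. Let $\Lambda=(\Omega_1-\Omega_1)\setminus\{0\}$.

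\begin{assumption}[Signal]\label{a:signal}
For a given integer $j\ge1$, $w^*$ lies in the set $\Theta$ of all $(\bC,\bg)\in\cC\times\R^q$ such that $1/M\le\norm\bC_{\bS}\le M$, $|\ip\bz\bg|\le M$ almost surely, and
\begin{equation}\label{eq:sep}
\sum_{g\in\Lambda}|\rho_\bC(g)|^j\le\tfrac12 .
\end{equation}
\end{assumption}

Condition \eqref{eq:sep} is vacuous for aligned data. It holds for some $j$ whenever $S^g\bC\ne\pm\bC$ for all $g\in\Lambda$, so it permits heavily overlapping translates. For instance, let $\bS=I$ and let $\bC$ be constant on a cube of side $\ell\le\min_kD_k/2$ and zero elsewhere. Then $\rho_\bC(g)=\prod_k(1-|g_k|/\ell)_+$. With $j=3\ell$ the sum is at most $\{1+2/(e^3-1)\}^3-1<1/2$, for every window and image size.

\subsection{Rates of the Cyclic-Shift Logistic SKPD Estimators}\label{sec:upper}

\begin{theorem}[Aligned images]\label{thm:aligned}
Under \eqref{eq:aligned} and Assumption~\ref{a:fixed}, for every $x\ge0$, with probability at least $1-e^{-x}$ every constrained likelihood estimator satisfies
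\[
\norm{\hat\bC-\bC^*}_F^2+\norm{\hat\bg-\bg^*}_2^2\le\frac{c}{1-\delta}\cdot\frac{m+q+x}{n},
\]
where $c$ depends only on $M$.
\end{theorem}

For dense factors this removes the $\log p$ and the penalty term from \eqref{eq:old}. For sparse factors it makes the dependence on $p$ and $d$ logarithmic. Our main result extends this rate to misaligned subjects.

\begin{theorem}[Misaligned images]\label{thm:main}
Consider the model of Section~\ref{sec:mis} under Assumptions~\ref{a:design} and~\ref{a:signal}. There are $c_0,c_1,c_2>0$, depending only on $M$ and $j$, with the following property. Let $\pi$ be any law on $\Omega$ for which $K=K(\pi)$ satisfies
\begin{equation}\label{eq:n}
n\ge c_0K\big\{m+q+K\log(e|\Omega|/K)\big\}.
\end{equation}
Then for every $x\ge0$, with probability at least $1-e^{-x}-4e^{-c_1n/K}$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\min_{h\in\Omega-\Omega}\norm{\hat\bC-S^h\bC^*}_{\bS}^2+(\hat\bg-\bg^*)^\top\E[\bz\bz^\top](\hat\bg-\bg^*)\le c_2\,\frac{K(m+q+x)}{n}.
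\end{equation}
The expectation of the left side is at most $c_2K(m+q)/n$. The algorithm uses neither $\pi$ nor $K$.
\end{theorem}

\begin{remark}[Interpretation]
Suppose that each scan is correctly registered with probability at least a fixed $\pi_0>0$, and is otherwise displaced according to an arbitrary law on $G$. Then $K\le\pi_0^{-2}$ and $\log(e|G|)\le m$. Both \eqref{eq:n} and \eqref{eq:main} are therefore of the same order as for aligned data. More generally, the last term in \eqref{eq:n} can be dropped whenever $|\Omega|\le m$. This covers dense $\bB_r$ with displacements confined to one cell.
\end{remark}

\begin{remark}[A second view does not correct misalignment]
The two-view predictor is linear in $\bX$. Let $q=0$. By Stein's identity, the population logistic loss has gradient
\[
\E[\sigma'(\ip\bX\bC)]\,\bS\bC-\E[\sigma'(\ip\bX{\bC^*})]\,\bS\bar\bC,\qquad \bar\bC=\sum_g\pi_gS^g\bC^* .
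\]
Its minimizer is thus a multiple of the blurred tensor $\bar\bC$. If $\bC^*$ is a single voxel and $\pi$ spreads it over one cell, then $\bar\bC$ is itself a single Kronecker product. The Kronecker structure then does nothing to remove the blur.
\end{remark}

\subsection{Optimality Properties}\label{sec:lower}

In this subsection $\bS=I$, $M\ge2$ and $j\ge2$. The risk of an estimator is $\E\min_{h\in G}\norm{\hat\bC-S^h\bC^*}_F^2$, and $c>0$ is a universal constant.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $s_a,s_b\ge2$ and $R\le\min(p,d)$.
\begin{enumerate}
\item[(a)] For every law $\pi$ on $\Omega$, even if it is known, the minimax risk over $\Theta$ is at least $c\min\{1,K(\pi)m/n\}$.
\item[(b)] Let $K\le|\Omega|$ be a positive integer and let $n\le K^2\log\{1+|\Omega|/(10K^2)\}$. Then the minimax risk over $\Theta$ and the laws $\pi$ on $\Omega$ with $K(\pi)=K$ is at least $1/6$.
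\end{enumerate}
\end{theorem}

\begin{remark}[Sample complexity]\label{rem:sc}
In this setting let $q\le m$, and suppose that either $K\log(e|\Omega|/K)\le m$ or $|\Omega|\ge K^3$. For $\varepsilon$ below a universal constant, the number of subjects needed for risk $\varepsilon^2$, uniformly over $\Theta$ and all $\pi$ with $K(\pi)\le K$, is of exact order
\[
\frac{Km}{\varepsilon^2}+K^2\log\frac{e|\Omega|}{K}.
\]
Sufficiency is Theorem~\ref{thm:main}. In the first case the first term dominates, and part (a) gives necessity. In the second case $|\Omega|/K\le(|\Omega|/K^2)^2$, so part (b) shows that the second term is necessary as well.
\end{remark}

Neither \eqref{eq:sep} nor the lower bound on the norm can be deleted, even with only two possible shifts. As in multi-reference alignment \citep{bandeira}, the obstruction is the matching of low-order moments.

\begin{proposition}[Degenerate signals]\label{prop}
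Let $\Omega=\{0,(1,0,0)\}$, $d_1\ge2$, $D_1\ge3$, $R\ge2$, $s_a=p$ and $s_b=d$, with $\pi$ unknown. If the condition $\norm\bC_{\bS}\ge1/M$ in $\Theta$ is weakened to $\bC\neq0$, the minimax risk is at least $cn^{-1/3}$. If instead \eqref{eq:sep} is removed, it is at least $cn^{-1/2}$.
\end{proposition}

\section{Discussion and Conclusion}\label{sec:disc}

The cyclic-shift logistic SKPD coefficient can be estimated at a rate governed by the sparsity of its factors, and unknown offsets of the Kronecker terms do not change the order of that rate. Unknown shifts of the subjects do. They multiply the squared error by $1/\norm\pi_2^2$, and in wide windows they prevent recovery until $n$ is of order $K^2\log(e|\Omega|/K)$.

Several questions remain. First, both estimators involve an exhaustive search, and we prove nothing about the alternating algorithm of \citep{huang}. Second, Theorem~\ref{thm:main} needs a Gaussian design with known law, and its constants depend on $M$ and $j$ through a compactness argument. Third, our bounds need not match when $q$ exceeds $m$, or when $K$ is large and the window falls between the two cases of Remark~\ref{rem:sc}.

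\appendix
\section*{Supplementary Material}

In Sections~\ref{s:ent}--\ref{s:main}, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M$ and $j$. In Section~\ref{s:low} they are universal. Unlabelled norms of vectors and tensors are Euclidean.

\section{Entropy and the Proof of Theorem~\ref{thm:aligned}}\label{s:ent}

Because terms may cancel, a bound on $\bC$ gives no bound on its factors. We therefore count sign patterns, using Warren's theorem in the form of \citep[Corollary~2.1]{gj}: $N\ge\ell$ polynomials of degree at most two in $\ell$ real variables take at most $(16eN/\ell)^\ell$ sign patterns in $\{-,0,+\}^N$. The passage from patterns to packings is Dudley's sampling argument \citep{dudley}.

\begin{lemma}\label{lem:ent}
Let $\Phi$ be any linear map into a Euclidean space, and let $0<\varepsilon\le1$. Every $\varepsilon$-separated subset of $\Phi(\cD)$ in the unit ball has at most $(e/\varepsilon)^{c(m+q)}$ points, where $c$ is universal.
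\end{lemma}

\begin{proof}
A shift by whole cells can be absorbed in $\bA_r$, so $d$ offsets per term suffice. The number of choices of offsets and supports is at most $\{d\binom p{s_a}\binom d{s_b}\}^R\le e^{2m}$. Hence $\cD$ is a union of at most $e^{4m}$ images of quadratic maps on $\R^\ell$, where $\ell=\lceil2m\rceil+q$.

Let $a_1,\dots,a_J$ be the separated points. For $i\ne i'$, the vectors $(a_i,1)$ and $(a_{i'},1)$ have length at most $\sqrt2$ and span a parallelogram of area at least $\varepsilon$. The angle between them is thus at least $\varepsilon/2$. A standard Gaussian linear functional gives them different signs with probability at least $\varepsilon/7$. By a union bound, some $N=\ell+\lceil14\varepsilon^{-1}\log J\rceil$ functionals give all $J$ points distinct sign patterns. Therefore $J\le e^{4m}(16eN/\ell)^\ell$. With $Y=\ell^{-1}\log J$ this gives $Y\le2+\log\{16e(2+14Y/\varepsilon)\}$, so $Y\le c\log(e/\varepsilon)$.
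\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aligned}]
Let $\Phi w=n^{-1/2}(\eta_w(\bX_i,\bz_i))_{i\le n}$ and $\zeta_i=y_i-\E y_i$. Put
\[
\Delta=\norm{\Phi(\hat w-w^*)},\qquad Z=\sup\{\ip\zeta a:a\in\Phi(\cD),\ \norm a\le1\}.
\]
The logistic loss has second derivative at least $\sigma'(M)$ on $[-M,M]$, and $\cD$ is a cone. Comparing the losses at $\hat w$ and $w^*$ gives
\[
\tfrac12\sigma'(M)\Delta^2\le n^{-1/2}Z\Delta+n^{-1}.
\]
The $\zeta_i$ are independent, centered and bounded. Dudley's inequality in its tail form \citep[Theorem~8.1.6]{versh} and Lemma~\ref{lem:ent} show that, with probability at least $1-e^{-x}$,
\[
Z\lesssim\int_0^1\sqrt{(m+q)\log(e/\varepsilon)}\,d\varepsilon+\sqrt{1+x}\lesssim\sqrt{m+q+x}.
\]
Thus $\Delta^2\lesssim(m+q+x)/n$, and Assumption~\ref{a:fixed} completes the proof.
\end{proof}

\section{Stability of the Misaligned Model}

For $w\in\Theta$ put
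\[
\tau=\norm\bC_{\bS},\qquad v=\bS^{1/2}\bC/\tau,\qquad \omega=(\tau,\ip\bz\bg)\in\mathcal I:=[1/M,M]\times[-M,M].
\]
Primes denote the same quantities for $w'$. The matrix $\bS^{1/2}$ commutes with shifts, so $\rho_\bC(g)=\ip v{S^gv}$. The set $\Theta$ is invariant under shifts and under $w\mapsto-w$. Since $\norm{\tau v-\tau'v'}^2=(\tau-\tau')^2+\tau\tau'\norm{v-v'}^2$,
\begin{equation}\label{eq:polar}
\norm{w-w'}^2\asymp\E\norm{\omega-\omega'}^2+\norm{v-v'}^2 .
\end{equation}

For $\omega=(\tau,t)$, let $b_k(\omega)$ be the coefficients of $\sigma_\omega(s)=\sigma(\tau s+t)$ in the orthonormal Hermite basis $(h_k)$ of $L^2(N(0,1))$. Standard jointly Gaussian variables $Z,Z'$ with correlation $r$ satisfy $\E h_k(Z)h_l(Z')=r^k\mathbf 1\{k=l\}$. With $T_k(v,\beta)=\sum_{g\in\Omega_1}\beta_g(S^gv)^{\otimes k}$, it follows that
\begin{equation}\label{eq:pars}
\norm{F_w\alpha-F_{w'}\alpha'}^2=\E\sum_{k=k_0}^{k_1}\big\|T_k(v,b_k(\omega)\alpha)-T_k(v',b_k(\omega')\alpha')\big\|^2 .
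\end{equation}

Let $\kappa=1-2^{-1/j}$, so that $|\ip v{S^gv}|\le1-\kappa$ for $g\in\Lambda$. Fix $k_0\ge2j+2$ such that
\begin{equation}\label{eq:k0}
6k^2(1-\kappa^2/8)^{k-2-2j}\le1/100\qquad\text{for all }k\ge k_0 .
\end{equation}
For $k\ge j$, condition \eqref{eq:sep} shows that the Gram matrix of $\{(S^gv)^{\otimes k}\}_{g\in\Omega_1}$ has off-diagonal absolute row sums at most $1/2$. Its norm is therefore at most $3/2$. In particular,
\begin{equation}\label{eq:bessel}
\norm{F_w\alpha}^2\le\tfrac32\norm\alpha^2,\qquad \sum_{g\in\Omega_1}\ip u{S^gv}^{2j}\le\tfrac32\quad\text{for every unit vector }u .
\end{equation}

The first lemma chooses $k_1$. It separates the weight of a component from its scale and offset.

\begin{lemma}\label{lem:scalar}
There is $k_1\ge k_0$, depending only on $M$ and $j$, such that $b(\omega)=(b_k(\omega))_{k_0\le k\le k_1}$ satisfies
\[
\norm{\alpha b(\omega)-\alpha'b(\omega')}\asymp|\alpha-\alpha'|+|\alpha|\,\norm{\omega-\omega'}\qquad(\alpha,\alpha'\in\R,\ \omega,\omega'\in\mathcal I).
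\]
In particular, $\norm{b(\omega)}\asymp1$.
\end{lemma}

\begin{proof}
Write $\alpha\sigma_\omega-\alpha'\sigma_{\omega'}=(\alpha-\alpha')\sigma_{\omega'}+\alpha(\sigma_\omega-\sigma_{\omega'})$. The upper bound follows from
\begin{equation}\label{eq:dom}
|\sigma_\omega(s)-\sigma_{\omega'}(s)|\le(1+|s|)\norm{\omega-\omega'}.
\end{equation}

Suppose that the lower bound fails for every $k_1$. Then there are sequences with $|\alpha_i-\alpha_i'|+|\alpha_i|\norm{\omega_i-\omega_i'}=1$ such that the projection of $\alpha_i\sigma_{\omega_i}-\alpha_i'\sigma_{\omega_i'}$ on the degrees $k_0,\dots,i$ tends to zero. Pass to a subsequence along which
\[
\omega_i\to\omega,\quad\omega_i'\to\omega',\quad\alpha_i-\alpha_i'\to\lambda,\quad\alpha_i\norm{\omega_i-\omega_i'}\to\mu,\qquad|\lambda|+|\mu|=1.
\]
By \eqref{eq:dom} and dominated convergence, a further subsequence of the functions converges in $L^2(N(0,1))$ to $\lambda\sigma_{\omega'}+\mu\psi$. The second term is absent if $\mu=0$. Otherwise $\psi=(\sigma_\omega-\sigma_{\omega'})/\norm{\omega-\omega'}$ when $\omega\ne\omega'$, and $\psi(s)=(u_1s+u_2)\sigma'(\tau s+t)$ for a unit vector $u$ when $\omega=\omega'=(\tau,t)$. In both cases $\psi$ is continuous, is not identically zero, and vanishes at $\pm\infty$.

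The limit has no Hermite coefficient of degree $k_0$ or more. It is therefore a bounded polynomial, hence a constant. Letting $s\to-\infty$ shows that the constant is zero. Letting $s\to+\infty$ then gives $\lambda=0$. So $|\mu|=1$ and $\psi=0$, a contradiction.
\end{proof}

The next lemma shows that, at high degrees, the errors of different translates add in $\ell_2$. This is the source of the factor $\norm\pi_2$.

\begin{lemma}\label{lem:tensor}
Let $w,w'\in\Theta$ with $\norm{v-v'}\le\kappa/2$. For $k\ge k_0$ and $\beta,\beta'\in\R^{\Omega_1}$,
\[
\tfrac14 B\le\norm{T_k(v,\beta)-T_k(v',\beta')}^2\le2kB,\qquad B=\norm{\beta-\beta'}^2+\norm\beta^2\norm{v-v'}^2 .
\]
\end{lemma}

\begin{proof}
For $v=v'$ this follows from the row sums noted before \eqref{eq:bessel}. Otherwise put $u=v-v'$ and $r=\ip v{v'}\in[0,1)$. Let
\[
H_0=v'^{\otimes k},\qquad\nu=\norm{v^{\otimes k}-H_0},\qquad H_1=(v^{\otimes k}-H_0)/\nu .
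\]
Then $\nu^2=2-2r^k$ lies between $\norm u^2$ and $k\norm u^2$, and $|\ip{H_0}{H_1}|=\sqrt{(1-r^k)/2}\le2^{-1/2}$. Letting $S^g$ act on every tensor factor, we have
\[
T_k(v,\beta)-T_k(v',\beta')=\sum_g(\beta_g-\beta_g')S^gH_0+\nu\sum_g\beta_gS^gH_1 .
\]
It suffices to show that the Gram matrix of the unit tensors $\{S^gH_0,S^gH_1\}_{g\in\Omega_1}$ has spectrum in $[1/4,2]$.

For $g\ne h$ in $\Omega_1$, let $\phi(s,t)=\ip{S^g(v'+su)}{S^h(v'+tu)}$ on $[0,1]^2$. This function is affine in each variable, so $\mu_{gh}=\max|\phi|$ is attained at a corner. At the corners $(0,0)$ and $(1,1)$ we have $|\phi|\le1-\kappa$. At the other two, $|\phi|\le1-\kappa+\norm u$. Hence $\mu_{gh}\le1-\kappa/2$. Applying \eqref{eq:bessel} to each of the four corners gives $\sum_{h\ne g}\mu_{gh}^{2j}\le6$.

The first partial derivatives of $\phi$ are bounded by $\norm u$, and the mixed derivative by $\norm u^2$. Therefore
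\[
|\partial_s\phi^k|,\ |\partial_t\phi^k|\le k\mu_{gh}^{k-1}\norm u,\qquad|\partial_s\partial_t\phi^k|\le k^2\mu_{gh}^{k-2}\norm u^2 .
\]
Integrating these bounds and using $\nu\ge\norm u$ gives $|\ip{S^gH_i}{S^hH_{i'}}|\le k^2\mu_{gh}^{k-2}$ for $i,i'\in\{0,1\}$. By \eqref{eq:k0}, the sum of this bound over $h\ne g$ is at most $1/100$. Each off-diagonal absolute row sum of the Gram matrix is thus at most $2^{-1/2}+2/100<3/4$. Gershgorin's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:stab}
There are $L_0\ge1$ and $\varepsilon_0>0$, depending only on $M$ and $j$, such that the following hold for all $w,w'\in\Theta$ and $\alpha,\alpha'\in\R^{\Omega_1}$.
\begin{enumerate}
\item[(a)] $\norm{F_w\alpha-F_{w'}\alpha'}\le L_0(\norm{\alpha-\alpha'}+\norm\alpha\norm{w-w'})$.
\item[(b)] If $\norm{v-v'}\le\kappa/2$, then $\norm{F_w\alpha-F_{w'}\alpha'}\ge L_0^{-1}(\norm{\alpha-\alpha'}+\norm\alpha\norm{w-w'})$.
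\item[(c)] Let $\pi,\pi'$ be laws on $\Omega$ with $\norm{F_w\pi-F_{w'}\pi'}\le\varepsilon\norm\pi$, where $\varepsilon\le\varepsilon_0$. Then some $h\in\Omega-\Omega$ satisfies $\norm{w'-S^hw}\le L_0\varepsilon$ and $\norm{\pi'-\pi^h}\le L_0\varepsilon\norm\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\norm{v-v'}\le\kappa/2$. By \eqref{eq:pars} and Lemma~\ref{lem:tensor},
\[
\norm{F_w\alpha-F_{w'}\alpha'}^2\asymp\E\Big[\sum_g\norm{\alpha_gb(\omega)-\alpha_g'b(\omega')}^2+\norm{b(\omega)}^2\norm\alpha^2\norm{v-v'}^2\Big].
\]
Lemma~\ref{lem:scalar} and \eqref{eq:polar} give both (a) and (b) in this case. If $\norm{v-v'}>\kappa/2$, then $\norm{w-w'}\gtrsim1$, and (a) follows from \eqref{eq:bessel}.

For (c), suppose first that $\norm{v'\pm S^hv}>\kappa/2$ for both signs and all $h\in\Omega-\Omega$. Then $|\ip{S^gv'}{S^{g'}v}|\le1-\kappa^2/8$ for $g,g'\in\Omega$. By \eqref{eq:sep}, \eqref{eq:k0} and \eqref{eq:bessel}, the Gram matrix of $\{(S^gv)^{\otimes k},(S^gv')^{\otimes k}\}_{g\in\Omega}$ has off-diagonal absolute row sums at most $1/2+1/100$. So \eqref{eq:pars} gives
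\[
\norm{F_w\pi-F_{w'}\pi'}^2\ge\tfrac14\E\norm{b(\omega)}^2\norm\pi^2\gtrsim\norm\pi^2,
\]
which is impossible for small $\varepsilon_0$.

Next suppose that $\norm{v'+S^hv}\le\kappa/2$ for some $h\in\Omega-\Omega$. The vector $\pi^h$ is supported in $\Omega_1$, and $F_w\pi=F_{S^hw}\pi^h$. Also $F_{w'}\pi'=F_{-w'}(-\pi')$, because $\sigma(-s)=1-\sigma(s)$ and $P$ annihilates constants. By (b) and the nonnegativity of the weights,
\[
\norm{F_w\pi-F_{w'}\pi'}\ge\norm{\pi^h+\pi'}/L_0\ge\norm\pi/L_0 .
\]
This is again impossible for small $\varepsilon_0$. Hence $\norm{v'-S^hv}\le\kappa/2$ for some $h\in\Omega-\Omega$. Applying (b) to $(S^hw,\pi^h)$ and $(w',\pi')$ proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:main}

\begin{lemma}\label{lem:select}
Let $\dist\le L$ be a pseudometric on $\cN\cup\{*\}$, and let the observations be i.i.d. Suppose that for all $a,b\in\cN$, with $\Delta=\dist(a,b)$,
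\begin{equation}\label{eq:tests}
\frac{\Delta^2}{L}-L\Delta\dist(b,*)\le\E\xi_{ab}\le L\Delta\dist(a,*),\qquad\E\xi_{ab}^2\le L^2V\Delta^2 .
\end{equation}
If $a_0\in\cN$ and $r>0$ satisfy $r\ge4L^2\dist(a_0,*)$, then the output $\hat a$ of \textsc{Select} obeys
\[
\Pr\{\dist(\hat a,a_0)\ge r\}\le4\sum_{b:\,\dist(a_0,b)\ge r}\exp\Big\{-\frac{n'\dist(a_0,b)^2}{520L^4V}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\dist(a_0,b)\ge r$. Then $\E\xi_{a_0b}\le\Delta^2/(4L)$ and $\E\xi_{ba_0}\ge3\Delta^2/(4L)$. By Chebyshev's inequality, a block mean deviates from its expectation by $\Delta^2/(4L)$ or more with probability at most $1/4$. By Hoeffding's inequality, at least half of $B$ blocks do so with probability at most $e^{-B/8}$. Here $B\ge n'\Delta^2/(65L^4V)-1$, and the bound is trivial if $B=0$.

Take a union bound over both statistics and all such $b$. Outside an event of the stated probability, every $b$ with $\dist(a_0,b)\ge r$ is rejected by $a_0$ and does not reject $a_0$. The selection criterion is then less than $r$ at $a_0$ and at least $r$ at every such $b$.
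\end{proof}

\paragraph{Stage 1.}
Take $*=(w^*,\pi)$. We have $|y-f_a|\le1$ and
\[
\E\xi_{ab}=\ip{P(f_*-f_a)}{P(f_b-f_a)}=\Delta^2+\ip{P(f_*-f_b)}{P(f_b-f_a)}.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:tests} with $L=V=1$.

We approximate $\pi$ by Maurey's sampling argument. The empirical law of $N$ draws from $\pi$ has mean squared $\ell_2$ error at most $1/N\le\epsilon^2\norm\pi^2$, since $K\le\bar K$. By Lemma~\ref{lem:stab}(a), some $a_0\in\cN_1$ therefore has $\dist(a_0,*)\le2L_0\epsilon\norm\pi$. There are at most $\{e(1+|\Omega|/N)\}^N$ such empirical laws. Together with Lemma~\ref{lem:ent}, this gives
\[
\log|\cN_1|\le c_\epsilon\{m+q+\bar K\log(e|\Omega|/\bar K)\}\le\frac{c_\epsilon n}{c_0\bar K}\le\frac{c_\epsilon n}{c_0K},
\]
where $c_\epsilon$ depends only on $\epsilon$ and $M$. Apply Lemma~\ref{lem:select} with $r=8L_0\epsilon\norm\pi$. If $c_0$ is large enough in terms of $\epsilon$, then with probability at least $1-4e^{-c_1n/K}$,
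\[
\norm{F_{\tilde w}\tilde\pi-F_{w^*}\pi}\le10L_0\epsilon\norm\pi .
\]
Fix $\epsilon$ so small that, on this event, Lemma~\ref{lem:stab}(c) provides $h\in\Omega-\Omega$ with
\begin{equation}\label{eq:pilot}
S^hw^*\in\Theta_0,\qquad\norm{\pi^h-\tilde\pi}\le\frac{\norm{\tilde\pi}}{2L_0^4}.
\end{equation}
In particular $\norm{\pi^h}\le2\norm{\tilde\pi}$, and so $\tilde K\le4K$.

\paragraph{Stage 2.}
Condition on a first half-sample satisfying \eqref{eq:pilot}, and now take $*=S^hw^*$. Any two points of $\Theta_0$ are within $\kappa/(2M)$ of each other, so their directions $v$ are within $\kappa/2$. Since $\norm{Q_aF_b\alpha}=\min_{\alpha'}\norm{F_b\alpha-F_a\alpha'}$, parts (a) and (b) of Lemma~\ref{lem:stab} give
\begin{equation}\label{eq:Q}
L_0^{-1}\norm\alpha\norm{a-b}\le\norm{Q_aF_b\alpha}\le L_0\norm\alpha\norm{a-b}\qquad(a,b\in\Theta_0).
\end{equation}
The function $Q_aF_b\tilde\pi$ lies in the ranges of both $P$ and $Q_a$. Hence
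\[
\E\xi_{ab}=\tilde K\ip{Q_aF_*\pi^h}{Q_aF_b\tilde\pi}.
\]
By \eqref{eq:Q}, $\E\xi_{ab}\le2L_0^2\Delta\dist(a,*)$ and $\E\xi_{ab}^2\le L_0^2\tilde K\Delta^2$. For the lower bound on the mean, write
\[
Q_aF_*\pi^h=Q_aF_b\tilde\pi+Q_aF_b(\pi^h-\tilde\pi)+Q_a(F_*-F_b)\pi^h .
\]
By \eqref{eq:pilot} and \eqref{eq:Q}, the second term has norm at most $\norm{\tilde\pi}\Delta/(2L_0^3)$. By Lemma~\ref{lem:stab}(a), the third has norm at most $2L_0\norm{\tilde\pi}\dist(b,*)$. Therefore
\[
\E\xi_{ab}\ge\frac{\Delta^2}{L_0^2}-\frac{\Delta^2}{2L_0^2}-2L_0^2\Delta\dist(b,*).
\]
This proves \eqref{eq:tests} with $L=2L_0^2$ and $V=\tilde K$.

Choose $a_0\in\cN_2$ within $\epsilon_n$ of $*$. Let $r=A\{\tilde K(m+q+x)/n\}^{1/2}$ with $A\ge4L^2$, and put $t_i=2^ir/\epsilon_n\ge A$. Differences of points of $\cN_2$ lie in the cone $\cD$. By Lemma~\ref{lem:ent}, at most $(2et_i)^{c(m+q)}$ points of $\cN_2$ lie within $2^{i+1}r$ of $a_0$. Summing over dyadic shells in Lemma~\ref{lem:select} gives
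\[
\Pr\{\norm{\hat w-a_0}\ge r\}\le4\sum_{i\ge0}\exp\big[(m+q)\{c\log(2et_i)-c't_i^2\}\big],
\]
where $c'\gtrsim1$. For a large enough constant $A$, the right side is at most
\[
4\sum_{i\ge0}\exp\{-c'4^iA^2(m+q+x)/2\}\le e^{-x}.
\]
Outside this event, $\norm{\hat w-S^hw^*}\le r+\epsilon_n$. Since $\tilde K\le4K$, this is \eqref{eq:main}.

The bound in expectation follows by integrating over $x$. The failure event of Stage~1 contributes at most $32M^2e^{-c_1n/K}\lesssim K/n$, because the loss never exceeds $8M^2$. \qed

\section{Proofs of the Lower Bounds}\label{s:low}

Throughout, $\bg=0$ and $\be$ is the indicator of the voxel $0$. Distances between coefficients are $\min_h\norm{\bC-S^h\bC'}_F$, which is a pseudometric. For regression functions $f$ and $f_0$, the Kullback--Leibler divergence of one observation is at most the $\chi^2$ divergence $\E[(f-f_0)^2/\{f_0(1-f_0)\}]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
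Index voxels by their cell and their position in the cell. Assume that $s_a\log(ep/s_a)\ge s_b\log(ed/s_b)$; otherwise interchange cells and positions below.

\emph{The alternatives.} Among the cells not containing $0$, take $s_a-1$ disjoint groups of $b=\lfloor(p-1)/(s_a-1)\rfloor$ cells. Take $R$ positions, including that of the voxel $0$. For each of the $\nu=R(s_a-1)$ pairs of a position and a group, choose a cell of the group and a sign, uniformly and independently. Place $\pm\nu^{-1/2}$ at the resulting voxel. This defines a unit tensor $\bU\perp\be$, encoded by a word of length $\nu$ on $2b$ letters. For $0<\varepsilon\le1/4$, the tensor $\bC_\bU=\be+\varepsilon\bU$ belongs to $\cC$, with each $\bB_r$ the indicator of one position.

Put $\bar\bU=\sum_g\pi_gS^g\bU$. Averaging over the signs gives $\E\norm{\bar\bU}^2=1/K$. For $g\ne0$, the same average of $\ip\bU{S^g\bU}^2$ is at most $2\sum_u\bU(u)^2\bU(u-g)^2$, and these bounds sum to at most $2$. By Markov's inequality, at least half of all words are \emph{good}, meaning that
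\[
\norm{\bar\bU}^2\le4/K,\qquad\sum_{g\ne0}\ip\bU{S^g\bU}^2\le8 .
\]
For $g\ne0$ we have $\ip{\bC_\bU}{S^g\bC_\bU}=\varepsilon\bU(g)+\varepsilon\bU(-g)+\varepsilon^2\ip\bU{S^g\bU}$. A good word therefore has $\sum_{g\ne0}\rho_{\bC_\bU}(g)^2\le(2\varepsilon+\sqrt8\varepsilon^2)^2<1/2$. So $(\bC_\bU,0)\in\Theta$, and clearly $(\be,0)\in\Theta$.

\emph{Separation.} A Hamming ball of radius $\nu/8$ contains at most a fraction $(8e)^{\nu/8}(2b)^{-7\nu/8}\le(2b)^{-\nu/4}$ of the words. Starting from a good pair $\pm\bU$, greedy selection yields $J\ge\max\{2,(2b)^{\nu/4}/2\}$ good words at mutual Hamming distance greater than $\nu/8$. Since $2b\ge\max(2,p/s_a)$,
\[
\log J\ge(\nu/8)\log(2b)\gtrsim m .
\]
Distinct selected words satisfy $\norm{\bU-\bU'}\ge1/2$. A nonzero shift moves $\be$ and produces a distance of at least $\sqrt2-2\varepsilon$. Thus $\be$ and the $J$ alternatives are pairwise $\varepsilon/2$-separated.

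\emph{Divergence.} Let $f_\bU$ and $f_0$ be the regression functions of $\bC_\bU$ and $\be$. Then
\begin{gather*}
f_\bU-f_0=\sum_g\pi_g\varphi(Z_g),\\
Z_g=(\bX(g),\ip\bX{S^g\bU})\sim N(0,I_2),\qquad\varphi(s,t)=\sigma(s+\varepsilon t)-\sigma(s).
\end{gather*}
The function $\varphi$ is odd and $|\varphi|\le\varepsilon|t|$. Hence $\varphi=\lambda_1s+\lambda_2t+\varphi_3$, where $\varphi_3$ has only Hermite degrees three and higher, and $\lambda_1^2+\lambda_2^2+\norm{\varphi_3}^2\le\varepsilon^2$. The linear part contributes $\norm{\lambda_1\pi+\lambda_2\bar\bU}^2\le10\varepsilon^2/K$ to $\norm{f_\bU-f_0}^2$.

The matrix $\Gamma_g=\E Z_0Z_g^\top$ has entries $\mathbf 1\{g=0\}$, $\bU(-g)$, $\bU(g)$ and $\ip\bU{S^g\bU}$, so $\sum_g\norm{\Gamma_g}_F^2\le12$. On Hermite degree $k$, covariances are given by $\Gamma_g^{\otimes k}$, and $\norm{\Gamma_g}_{\rm op}\le1$. Thus $|\E\varphi_3(Z_g)\varphi_3(Z_h)|\le\varepsilon^2\norm{\Gamma_{h-g}}_F^2$. Using $\pi_g\pi_h\le(\pi_g^2+\pi_h^2)/2$, we conclude that
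\[
\norm{f_\bU-f_0}^2\le22\varepsilon^2/K .
\]

It remains to include the weight $W=1/\{f_0(1-f_0)\}$. The function $f_0=\sum_g\pi_g\sigma(\bX(g))$ is a sum of independent terms and has mean $1/2$. By Hoeffding's inequality, $\mathcal E=\{|f_0-1/2|>1/4\}$ has probability at most $2e^{-K/8}$. Outside $\mathcal E$ we have $W\le16/3$. By convexity $W\le\sum_g\pi_g\{2+2\cosh\bX(g)\}$, so $\norm W_{L^4}\lesssim1$. Also $\norm{f_\bU-f_0}_{L^8}\lesssim\varepsilon$. H\"older's inequality gives
\[
\E[(f_\bU-f_0)^2W]\lesssim\varepsilon^2/K+\varepsilon^2\Pr(\mathcal E)^{1/2}\lesssim\varepsilon^2/K .
\]

Take $\varepsilon^2=c\min(1,Km/n)$ with $c$ small. Each alternative then has $n$-sample divergence at most $(\log J)/16$ from the law under $\be$. By \citep[Theorem~2.5]{tsy}, every estimator errs by at least $\varepsilon/4$, with probability at least $1/4$, under one of the $J+1$ hypotheses.
\end{proof}

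\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use the second-moment method of sparse detection \citep{itv}. Let $\bC^*=\pm\be$, and let $\pi$ be uniform on a uniformly random $K$-subset $T$ of $\Omega$. Take as reference the law under which $y$ is a fair coin independent of $(\bX,\bz)$. One observation has likelihood ratio
\[
1\pm\frac{2y-1}{K}\sum_{g\in T}\tanh\frac{\bX(g)}2 .
\]
Let $T'$ be an independent copy of $T$. For either sign, the $n$-sample mixture over $T$ satisfies
\[
1+\chi^2\le\E\exp\Big(\frac{n|T\cap T'|}{K^2}\Big)\le\exp\Big\{\frac{K^2}{|\Omega|}\big(e^{n/K^2}-1\big)\Big\}\le e^{1/10}.
\]
The second inequality bounds the hypergeometric moment generating function by the binomial one \citep[Theorem~4]{hoeff}. Each mixture is within $1/6$ of the reference law in total variation, so the two mixtures are within $1/3$ of each other. The distance between $\be$ and $-\be$ is $\sqrt2$. The two-point argument gives a risk of at least $(\sqrt2/2)^2(1-1/3)/2=1/6$.
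\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $g=(1,0,0)$ and $0<\tau\le1$. Take $\bC_0=0$ for the first claim, and the positive constant tensor of unit norm for the second. Compare
\[
\bC=\bC_0+\tau\be,\quad\pi=(\tfrac12,\tfrac12)\qquad\text{with}\qquad\bC'=\bC_0+\tfrac\tau2(\be+S^g\be),\quad\pi'=(1,0).
\]
Both tensors lie in $\cC$, at distance $\tau/\sqrt2$. In the first case both satisfy \eqref{eq:sep}. In the second both have norm in $[1,2]$.

Put $s=\ip\bX{\bC'}$ and $u=\tau\{\bX(0)-\bX(g)\}/2$. The two regression functions are $\{\sigma(s+u)+\sigma(s-u)\}/2$ and $\sigma(s)$. Since $|\sigma''(t)|\le\min(1,|t|)$, they differ by at most $u^2\min(1,|s|+|u|)$. Also $1/[\sigma(s)\{1-\sigma(s)\}]\le4e^{|s|}$. The divergence of one observation is therefore $O(\tau^6)$ in the first case and $O(\tau^4)$ in the second. The two-point argument with $\tau=cn^{-1/6}$ and $\tau=cn^{-1/4}$, respectively, proves the claims.
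\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abbe} E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{bandeira} A. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2020.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{cao} Y. Cao and Q. Gu. Tight sample complexity of learning one-hidden-layer convolutional neural networks. arXiv:1911.05059, 2019.
\bibitem{chen} A. Chen, A. De and A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. \emph{Algorithmic Learning Theory}, 2022.
\bibitem{dugoel} S. Du and S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798, 2018.
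\bibitem{du} S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov and A. Singh. How many samples are needed to estimate a convolutional or recurrent neural network? arXiv:1805.07883, 2018.
\bibitem{dudley} R. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{fan} J. Fan, W. Gong and Z. Zhu. Generalized high-dimensional trace regression via nuclear norm regularization. \emph{J. Econometrics} 212, 2019.
\bibitem{goel} S. Goel, A. Klivans and R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547, 2018.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{hoeff} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{huang} H.-H. Huang, Y.-H. Chen and T. Zhang. Cyclic-shift sparse Kronecker tensor classifier for signal-region detection in neuroimaging. arXiv:2505.12113, 2025.
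\bibitem{itv} Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{lugosi} G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.
\bibitem{sedghi} H. Sedghi, M. Janzamin and A. Anandkumar. Provable tensor methods for learning mixtures of generalized linear models. \emph{AISTATS}, 2016.
\bibitem{taki} B. Taki, A. Sarwate and W. Bajwa. Structured low-rank tensors for generalized linear models. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wu} S. Wu and L. Feng. Sparse Kronecker product decomposition: a general framework of signal region detection in image regression. \emph{J. R. Stat. Soc. Ser. B} 85, 2023.
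\bibitem{zhang} X. Zhang, Z. Fan, W. Zhang and D. Wang. Scale-invariant robust estimation of high-dimensional Kronecker-structured matrices. arXiv:2512.19273, 2025.
\end{thebibliography}

\end{document}
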